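# SignSGD with Polarity Defense: The Optimal Price of Layer-Wise Sign Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSGD with federated defense exploits workers that invert their gradient signs by giving them negative weights. However, comparing votes determines the weights only up to a common sign, or *polarity*, which is fixed by assuming an honest majority. Without that assumption, an attack that treats $K$ layers separately leaves $2^K$ possible polarity patterns. In this paper, we determine what this ambiguity costs in smooth non-convex optimization. Let $Q_0$ be the usual number of stochastic gradients needed to reach an $\epsilon$-stationary point. For small $\epsilon$ and $K\le\epsilon^{-1/12}$, the optimal dimension-free number with $K$ unknown polarities is

$$\Theta\Big(Q_0\sqrt{1+K/\ln Q_0}\Big).$$

Thus logarithmically many unknown polarities cost only a constant factor, and beyond that the price grows as a square root. The upper bound is attained by signSGD with polarity defense (signSGD-PD), which can be run from one-bit votes. The lower bound holds for all randomized algorithms with bounded queries.

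## 1. Introduction

SignSGD with majority voting reduces the uplink cost of distributed learning to one bit per coordinate (Bernstein et al., 2018). Park & Lee (2024) viewed each worker as a binary symmetric channel carrying the true gradient sign. A worker that inverts its signs is then as informative as an honest one. Their signSGD with federated defense (signSGD-FD) learns a negative weight for such a worker, and given accurate weights, its decoding error bound is unchanged by the attack.

This defense needs an honest majority. In the experiments of Park & Lee, it stops converging when 9 of 15 workers invert. Votes show which workers disagree, but they do not show which camp reports $\nabla f$ and which reports $-\nabla f$.

A single unknown polarity is harmless, since the server can try both values. However, an attacker can just as easily invert some layers of the model and leave the others alone. Each layer then has its own polarity. Under a wrong guess, some layers descend while others ascend. The layers interact, so they cannot be treated separately, and trying every pattern multiplies the training cost by $2^K$. We ask how much of this cost is unavoidable.

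### 1.1. Contribution

We show that the price of $K$ unknown polarities is a factor $\sqrt{1+K/\ln Q_0}$.

- We propose signSGD-PD, which attains this factor up to an additive lower-order term. If two layers interact, a loop integral of the received gradients reveals their relative polarity. If they do not, the server can explore both directions in each layer and recombine the results. Random recombinations, together with the lower bound on the loss, limit how long this exploration can last.

- We prove a matching lower bound, even for a server that receives unquantized stochastic gradients. The proof uses a multi-scale zero-chain whose gradient is small everywhere.

- We implement the algorithm with one-bit votes when each pair of a worker and a layer is clean, inverted or jammed. For $K=O(\ln(1/\epsilon))$, the leading term of the convergence bound is, up to a constant, that of a server who knows the attack. This holds even if every worker is compromised.

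### 1.2. Related Works

**Robustness of signSGD:** Majority voting has been analyzed against a minority of blind attackers (Bernstein et al., 2019) and of omniscient attackers (Mengoli et al., 2025; Paz et al., 2026). Defenses against a majority use trusted data (Xie et al., 2020) or return a list of candidates (Charikar et al., 2017). These works allow richer attacks than ours, but they need some honest source. The same sign ambiguity occurs in crowdsourcing, where it is removed by assuming a positive average reliability (Bonald & Combes, 2017). We know of no earlier bound on the cost of $K$ unknown polarities in non-convex optimization, other than the factor $2^K$ of enumeration.

**Unknown control directions:** Adaptive control handles an unknown input sign through oscillating gains (Nussbaum, 1983; see Berger et al., 2023), and also treats several unknown signs (Ye & Jiang, 1998). These results concern stability rather than query complexity. Our two-sided exploration follows the idea of searching on a line (Baeza-Yates et al., 1993). Mixed differences are used to detect interacting variables in differential grouping (Omidvar et al., 2014).

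**Oracle lower bounds:** We build on the zero-chains and random embeddings of Carmon et al. (2020), and on the probabilistic zero-chains and smooth progress indicators of Arjevani et al. (2023). Their chains of length $T$ have gradients of order $\sqrt T$, which is too large for our argument.

## 2. Preliminaries

In this section, we describe the learning system and the attack, and reduce them to an oracle model.

### 2.1. Distributed Learning with Stochastic Signs

A server and $M$ workers seek an *$\epsilon$-stationary point* of $f:\mathbb R^N\to\mathbb R$, meaning a point with $\|\nabla f(x)\|_1\le\epsilon$. We start at the origin and normalize $f(0)=0$.

In each round, the server broadcasts a point $x$. Worker $m$ computes an independent unbiased estimate $g_m$ of $\nabla f(x)$ with $|g_{m,n}|\le b_n$, where the $b_n>0$ are known. It sends the stochastic signs of Jin et al. (2020),

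$$Y_{m,n}=\mathsf{sign}(g_{m,n}+b_n\upsilon_{m,n}),\qquad \upsilon_{m,n}\sim\mathrm{Unif}[-1,1].$$

Hence $\mathbb E Y_{m,n}=\partial_nf(x)/b_n$. We set $\mathsf{sign}(0)=1$. The server has no data and observes no loss values.

### 2.2. Adversarial Attacks

The coordinates are partitioned into $K$ known *layers*, and $k(n)$ denotes the layer of coordinate $n$. Each bit of worker $m$ in layer $k$ is flipped independently with a fixed unknown probability $r_{m,k}\in\{0,1,\frac12\}$. We call these links clean, inverted and jammed. The last two are the attacks singled out in Corollary 4.7 of Park & Lee (2024).

We assume only that every layer has at least $M_0\ge1$ links that are not jammed. With $\rho_{m,k}=1-2r_{m,k}$, the received bit satisfies

$$\mathbb E\tilde Y_{m,n}=\rho_{m,k(n)}\,\partial_nf(x)/b_n. \tag{1}$$

### 2.3. The Polarity Oracle

By comparing votes, the server can recover weights $w_{m,k}=s_k\rho_{m,k}$, where $s_k\in\{\pm1\}$ is unknown (Appendix D). The weighted vote

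$$h_n=b_n\sum_m w_{m,k(n)}\tilde Y_{m,n}\Big/\sum_m|w_{m,k(n)}|$$

is then an instance of the following model, with $\sigma_n=b_n/\sqrt{M_0}$.

A *polarity oracle* answers a query $x$, using fresh randomness, with a vector $h(x)$ such that

$$\mathbb E h_n(x)=s_{k(n)}\partial_nf(x),\qquad \operatorname{Var}h_n(x)\le\sigma_n^2,\qquad \mathbb Eh_n(x)^2\le b_n^2. \tag{2}$$

The polarities $s\in\{\pm1\}^K$ are fixed and unknown. We write $\sigma=\sum_n\sigma_n$ and $G=\sum_nb_n$, and we may assume $\sigma\le G$.

## 3. SignSGD with Polarity Defense

In this section, we present signSGD-PD for a polarity oracle. For a set $B$ of layers, $x_B$ denotes the vector that equals $x$ on $B$ and is zero elsewhere.

### 3.1. Algorithm

**Clusters:** The server keeps a partition $\mathcal P$ of the layers into *clusters*, together with signs $a_k$. The product $a_ks_k$ has a common unknown value $\lambda_B$ on each cluster $B$. On $B$, the corrected answer $a\circ h=(a_{k(n)}h_n)_n$ is therefore unbiased for $\lambda_B\nabla f$.

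**Probes:** Consider segments $[x_i,x_i+v_i]$ with every $v_i$ supported on $B$, and signs $c_i$. Put $\ell=\sum_i\|v_i\|_\infty$. Draw $i$ with probability $\|v_i\|_\infty/\ell$, and query a uniform point $x$ of that segment. The statistic $\ell c_i\langle a\circ h(x),v_i\rangle/\|v_i\|_\infty$ has mean

$$\lambda_B\sum_ic_i\big(f(x_i+v_i)-f(x_i)\big)$$

and second moment at most $\ell^2G^2$. A *probe* estimates this mean within $\eta$ by the median of means. For failure probability $\beta$, it takes $O((1+\ell^2G^2/\eta^2)\ln(1/\beta))$ queries.

**Interaction tests:** Define the mixed difference

$$\square(x;u,v)=f(x+u+v)-f(x+u)-f(x+v)+f(x).$$

It is symmetric in $u$ and $v$, and $\square(x;u+u',v)=\square(x;u,v)+\square(x+u;u',v)$.

Consider a sum of mixed differences in which every $u$ is supported on a cluster $B$ and every $v$ is supported outside it. Splitting $u$ and $v$ by layers writes the sum as $\sum_{j,k}\Phi_{jk}$, where the terms of $\Phi_{jk}$ have $u$ in layer $j\in B$ and $v$ in layer $k\notin B$. Let $B'$ be the cluster of $k$. Integrating along the $u$-sides probes $\lambda_B\Phi_{jk}$. Integrating along the $v$-sides probes $\lambda_{B'}\Phi_{jk}$.

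To *test* the sum, we make both probes for every pair $(j,k)$ that occurs. With accurate probes, there are two outcomes.

- If a first probe exceeds $2\eta$ in absolute value, then $|\Phi_{jk}|>\eta$. Both probes have the correct sign, and their product reveals $\lambda_B\lambda_{B'}$. We say that the test *links* $B$ and $B'$.
- Otherwise, $|\Phi_{jk}|\le3\eta$ for every pair.

**Candidates:** For $u$ supported on $B$, define the *heights* $H_B^\pm(u)=\mp\lambda_Bf(u)$, which can be probed along $[0,u]$. Each cluster stores two candidates $u_B^\pm$ and estimates $\hat H_B^\pm\ge0$ of their heights $H_B^\pm(u_B^\pm)$. Put $\hat H_B=\min\{\hat H_B^+,\hat H_B^-\}$.

The server also stores a *checkpoint*, consisting of a finite set of points $X$ and an earlier partition $\mathcal P^\circ$. Each partition has a fixed order, and $<A$ denotes the union of the clusters that precede $A$.

**Algorithm 1 (signSGD-PD).** The parameters are $q,\eta,\tau,\delta,S,J$. Initially $\mathcal P=\mathcal P^\circ$ consists of singletons, $a_k=1$, all candidates and estimates are zero, and $X=\{0\}$. Run at most $13K$ epochs of the following steps.

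1. **Descend.** In each cluster, choose $\xi_B\in\{\pm\}$ with $\hat H_B^{\xi_B}=\hat H_B$, and set $z^0=\sum_Bu_B^{\xi_B}$. For $t=0,\dots,\tau-1$, let $\bar h^t$ be the average of $S$ answers at $z^t$, and update
$$z_n^{t+1}=z_n^t-\delta\,\xi_B\,a_{k(n)}\,\mathsf{sign}(\bar h^t_n),\qquad k(n)\in B.$$

2. **Test the path.** For each $B$, test
$$E_B=\square\big(z_B^0;(z^\tau-z^0)_B,z^0_{B^c}\big)+\sum_{(i,j,l)}\square\big(z_B^j+z^i_{B^c};(z^l-z^j)_B,(z^j-z^i)_{B^c}\big).$$
Here $[i,l]$ runs over the dyadic subintervals of $[0,\tau]$ of length at least two, and $j$ is the midpoint. At the first link, call Merge and end the epoch.

3. **Measure.** Probe $H_B^{\xi_B}(z_B^\tau)$ to obtain $\tilde H_B$, and set $\gamma_B=\max\{\tilde H_B-\hat H_B,0\}$. If $\sum_B\gamma_B<q$, **stop** and return $z^0,\dots,z^{\tau-1}$. Otherwise, wherever $\gamma_B>0$, tentatively replace $(u_B^{\xi_B},\hat H_B^{\xi_B})$ by $(z_B^\tau,\tilde H_B)$.

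4. **Recombine.** By bisection on $[0,u_B^\pm]$, find $v_B^\pm$ with $|H_B^\pm(v_B^\pm)-\hat H_B|\le2\eta$. Draw $J$ independent uniform *labels* $\omega\in\{\pm\}^{\mathcal P}$, and add their negatives. Let $X'$ consist of the points $\sum_Bv_B^{\omega_B}$. Test $\square(0;x_B,x_{<B})$ for every $x\in X'$ and $B\in\mathcal P$. At the first link, undo the replacements of Step 3, call Merge and end the epoch. If there is no link, **commit**: keep the replacements and set $(X,\mathcal P^\circ)=(X',\mathcal P)$.

**Merge**, for linked clusters $B$ and $B'$:

1. Multiply $a$ on $B'$ by $\lambda_B\lambda_{B'}$, and absorb $B'$ into $B$.
2. For every $x\in X$ and every $A\in\mathcal P^\circ$ contained in $B$, test $\square(x_{(<A)\cap B};x_A,x_{(<A)\setminus B})$. If another cluster is linked to $B$, return to Step 1 of Merge with that cluster.
3. Probe $H_B^\pm(x_B)$ for all $x\in X$. For each sign, store the $x_B$ with the largest estimate, together with that estimate. If the estimate is negative, store zero for both.

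### 3.2. Remarks

**Origin of the square root:** Suppose that $f\ge-\Delta$ and that $K$ non-interacting layers have each been explored to height $H$ in both directions. The effort spent is proportional to $KH$. The best of $e^{O(\nu)}$ random recombinations has loss about $-H\sqrt{K\nu}$, for $\nu\le K$. The server cannot tell which recombination is best, but its existence forces $KH\lesssim\Delta\sqrt{K/\nu}$. The server can afford $\nu\asymp\ln Q_0$. The main difficulty in the proof is to show that merges do not waste the effort already spent.

**Why the signs are stochastic:** With exact signs, the price is exponential. Take $N=K$ and $f(x)=\sum_n\ln\frac{1+e^{s_nx_n}}2$ for uniform $s$, and invert layer $n$ at every worker when $s_n=-1$. Every received sign is $+1$, so the server learns nothing. A point with $\|\nabla f(x)\|_1\le K/8$ has $s_nx_n\ge0$ for at most $K/4$ indices. By Hoeffding's inequality, each query achieves this with probability at most $e^{-K/8}$.

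**Pilot symbols:** A known pilot bit would expose an inverting channel. It does not expose an inverting worker, who can send pilots faithfully and invert only gradients. Our probes are ordinary gradient queries.

## 4. Convergence Analysis

In this section, we state the upper and lower bounds. The proofs are in the appendices.

### 4.1. Assumptions

On the objective, we make the two assumptions of Park & Lee (2024).

**Assumption 4.1 (Lower bound).** $f(x)\ge-\Delta$ for all $x$.

**Assumption 4.2 (Coordinate-wise smoothness).** For all $x$ and $y$,

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12\sum_nL_n(y_n-x_n)^2.$$

The server knows $\Delta$, $\Lambda=\sum_nL_n$, $\sigma$ and $G$. Put

$$T_0=\frac{\Delta\Lambda}{\epsilon^2},\qquad Q_0=T_0\Big(1+\frac{\sigma^2}{\epsilon^2}\Big),$$

and assume $T_0\ge1$ and $\epsilon\le G$. With known polarities, mini-batch signSGD needs $O(Q_0)$ queries (Bernstein et al., 2018). Below, $\tilde O$ hides a fixed power of $\ln(3KT_0G/\epsilon)$.

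### 4.2. The Price of Unknown Polarities

**Theorem 4.3 (Convergence of signSGD-PD).** *Fix an integer $1\le\nu\le K$. Let $\tau$ be the least power of two that is at least $\max\{8T_0/\sqrt{K\nu},\,260K\}$, and set*

$$q=\frac{\Delta}{\sqrt{K\nu}},\quad \eta=\frac{\Delta}{18K^3},\quad \delta=\frac{4q}{\epsilon\tau},\quad S=1+\Big\lfloor\frac{256\sigma^2}{\epsilon^2}\Big\rfloor,\quad J=7K\cdot20^{9\nu}.$$

*With probability at least $17/20$, signSGD-PD stops and returns points with $\frac1\tau\sum_t\|\nabla f(z^t)\|_1\le\epsilon$. All its queries satisfy $\|x\|_\infty\le52\sqrt K\Delta/\epsilon$, and their number is*

$$O\big(Q_0\sqrt{K/\nu}\big)+\tilde O\big(e^{28\nu}K^{11}G^2/\epsilon^2\big).$$

For $\sigma>0$, the first term grows as $\epsilon^{-4}$ and the second only as $\epsilon^{-2}$. This gap lets us take $\nu$ of order $\ln(1/\epsilon)$. The next theorem shows that both the square root and the logarithm are correct.

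**Theorem 4.4 (Lower bound).** *There are absolute constants $c,C_0>0$ with the following property. Suppose that $T_0\ge\max\{C_0,K\}$ and $G\ge\sigma+\epsilon T_0^{1/3}$, and let $R<\infty$. Then there is a dimension $N$, polynomial in $T_0$, $R\Lambda/\epsilon$ and $\ln Q_0$, in which every randomized algorithm with queries in $[-R,R]^N$ has a hard instance. The instance satisfies (2) and Assumptions 4.1 and 4.2, and with probability at least $4/5$, none of the first*

$$c\,Q_0\sqrt{1+K/\ln Q_0}$$

*queries is $\epsilon$-stationary.*

An output point can be counted as one more query. To combine the theorems, call an algorithm *bounded* if its queries lie in a box whose radius does not depend on $N$. Let $Q^\star$ be the least number of queries with which a bounded algorithm reaches an $\epsilon$-stationary point with probability $3/4$, on all instances in all dimensions.

**Corollary 4.5 (Optimal price).** *Fix $\Delta,\Lambda>0$ and $0<\sigma<G$. For all sufficiently small $\epsilon$ and all $1\le K\le\epsilon^{-1/12}$,*

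$$Q^\star=\Theta\Big(Q_0\sqrt{1+K/\ln Q_0}\Big),$$

*with absolute implied constants.*

In this range, the complexity stays of order $Q_0$ if and only if $K=O(\ln(1/\epsilon))$. At that threshold, enumeration already loses a power of $1/\epsilon$.

### 4.3. Convergence with One-Bit Votes

**Theorem 4.6 (Layer-wise attacks).** *Consider the system of Sections 2.1 and 2.2 under Assumptions 4.1 and 4.2. For every integer $1\le\nu\le K$, the server can output a single $\epsilon$-stationary point with probability at least $3/4$ within*

$$O\Big(\sqrt{\frac K\nu}\,T_0\Big(1+\frac{G^2}{M_0\epsilon^2}\Big)\Big)+\tilde O\Big(\big(e^{28\nu}K^{11}+K\ln(2MN)\big)\frac{G^2}{\epsilon^2}\Big)$$

*rounds.*

Inverted links count fully toward $M_0$, as in signSGD-FD, and no link has to be clean.

Theorem 4.4 with $\sigma=0$ also applies to votes. Indeed, if every worker inverts exactly the layers with $s_k=-1$, the votes can be simulated from the noiseless oracle. For example, let $G=\epsilon T_0^{1/3}$, $M_0\ge T_0^{2/3}$ and $K\le T_0^{1/140}$, with $M$ and $N$ polynomial in $T_0$ and $N$ large enough. Then both bounds give $\Theta(T_0\sqrt{1+K/\ln T_0})$ rounds. For small $M_0$, we claim optimality only in the oracle model.

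## 5. Conclusion

We have determined, up to constants, the cost of the sign ambiguity that federated defense leaves unresolved. It is a factor $\sqrt{1+K/\ln Q_0}$ for $K$ separately inverted layers.

The result concerns complexity. The lower-order term is too large for practical use, and we report no experiments. We have not treated general or time-varying flip probabilities, or heterogeneous data. The lower bound uses high-dimensional layers and bounded queries, so the case of one polarity per coordinate remains open.

## A. Proof of Theorem 4.3

Put $\kappa=\Delta/\nu$. Then $\Delta/K\le q\le\kappa$, $\kappa\Delta=Kq^2$ and $\delta\Lambda\le\epsilon/2$. We measure progress with the Huber function

$$\phi(H)=\begin{cases}H^2,&0\le H\le\kappa,\\ 2\kappa H-\kappa^2,&H>\kappa.\end{cases}$$

It is increasing and $2\kappa$-Lipschitz. It is also superadditive, since it is convex and vanishes at zero.

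### A.1. Random recombinations

We use the following theorem of Oleszkiewicz (1996). For real $H_i$ and independent uniform signs $\omega_i$,

$$\mathbb P\Big[\big|\textstyle\sum_i\omega_iH_i\big|\ge\big(\sum_iH_i^2\big)^{1/2}\Big]\ge\frac1{10}.$$

The bundling argument below is in the spirit of Montgomery-Smith (1990).

**Lemma A.1.** *For any $H_i\ge0$, with probability at least $20^{-9\nu}$,*

$$\sum_i\omega_iH_i\ge\min\Big\{2\Delta,\ \phi^{-1}\Big(\sum_i\phi(H_i)\Big)\Big\}. \tag{3}$$

*Proof.* By scaling all $H_i$ down if necessary, we may assume $\sum_i\phi(H_i)\le\phi(2\Delta)\le4\kappa\Delta$. The *mass* of a bundle of indices is the sum of its $\phi(H_i)$. Start with singletons, and keep uniting two bundles of mass at most $\kappa^2/2$. At the end, there are at most $1+8\Delta/\kappa\le9\nu$ bundles.

Every bundle is a singleton or has mass at most $\kappa^2$. In both cases, its mass is $\phi$ of its Euclidean norm. Independently for each bundle, the signed sum is at least that norm with probability at least $1/20$. When this happens for all bundles, superadditivity gives (3). ∎

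### A.2. The good event and the query count

Each epoch increases the largest $\ell_\infty$ norm of a stored vector by at most $\tau\delta$. Each coordinate of a query is a convex combination of the corresponding coordinates of iterates, stored vectors and zero. All queries therefore have norm at most $13K\tau\delta\le52\sqrt K\Delta/\epsilon$.

The good event has three parts. Each failure probability is bounded conditionally on no earlier failure.

**(G1) Every probe is accurate within $\eta$.** This implies that every link is correct, and that each $\hat H_B^\pm$ is within $\eta$ of the true height.

It also justifies the bisection. We keep a left endpoint of height at most $\hat H_B+\eta$ and a right endpoint of height at least $\hat H_B-\eta$. These are initially $0$ and $u_B^\pm$, and we update them by comparing a probe at the midpoint with $\hat H_B$. Since $f$ is $G$-Lipschitz in $\ell_\infty$, the right endpoint is a valid $v_B^\pm$ once the interval has length at most $\eta/G$. This takes $\tilde O(1)$ probes.

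There are at most $13K$ epochs and $K-1$ absorptions, each using $\tilde O(JK^2)$ probes. We choose $\beta$ so that (G1) fails with probability at most $1/20$.

Each dyadic level of $E_B$ contributes length $O(\tau\delta)$ to a probe. Thus every probe has $\ell=O(\tau\delta(K+\ln\tau))=\tilde O(\sqrt K\Delta/\epsilon)$, and costs $\tilde O(\nu K^7G^2/\epsilon^2)$ queries. All probes together cost $\tilde O(e^{28\nu}K^{11}G^2/\epsilon^2)$. The descent steps cost

$$13K\tau S=O\big(Q_0\sqrt{K/\nu}+K^2G^2/\epsilon^2\big).$$

This proves the query bound.

**(G2) In every epoch, $\sum_t\|e^t\|_1\le\tau\epsilon/8$.** Here $e^t$ is $\bar h^t$ minus its conditional mean. By Minkowski's inequality, the conditional second moment of $\|e^t\|_1$ is at most $\sigma^2/S\le(\epsilon/16)^2$. Hence the sum is at most $\tau\epsilon/16$ plus a martingale of variance at most $\tau(\epsilon/16)^2$. By Chebyshev's inequality, (G2) fails with probability at most $13K/\tau\le1/20$.

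**(G3) Every draw of labels is rich.** This means that for each subfamily of $\mathcal P$, some drawn label satisfies (3) on that subfamily, with signs $\omega_B\lambda_B$ and heights $\hat H_B$. By Lemma A.1, the failure probability is at most $13K\cdot2^Ke^{-7K}\le1/20$.

From now on, we assume (G1)–(G3).

### A.3. Stopping is correct

Write $I_B[i,l]=f(z_B^l+z^i_{B^c})-f(z^i)$. Expanding the definitions gives

$$I_B[i,j]+I_B[j,l]-I_B[i,l]=\square\big(z_B^j+z_{B^c}^i;(z^l-z^j)_B,(z^j-z^i)_{B^c}\big),$$

$$I_B[0,\tau]-f(z_B^\tau)+f(z_B^0)=\square\big(z_B^0;(z^\tau-z^0)_B,z^0_{B^c}\big).$$

Summing over the dyadic intervals, we obtain

$$\sum_tI_B[t,t+1]=f(z_B^\tau)-f(z_B^0)+E_B. \tag{4}$$

Let $W=-\sum_B\xi_B\lambda_B\sum_tI_B[t,t+1]$. If the epoch stops, Step 2 found no link, so $\sum_B|E_B|\le3K^2\eta$. By (4),

$$W\le\sum_B\gamma_B+2K\eta+3K^2\eta\le2q.$$

On the other hand, $\lambda_Ba_k=s_k$ for $k\in B$. Assumption 4.2, which is two-sided, therefore gives

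$$-\xi_B\lambda_BI_B[t,t+1]\ge\sum_{n:\,k(n)\in B}\Big(\delta s_{k(n)}\partial_nf(z^t)\,\mathsf{sign}(\bar h_n^t)-\frac{\delta^2L_n}2\Big).$$

We use $y\,\mathsf{sign}(y+e)\ge|y|-2|e|$ and sum over $B$ and $t$. With (G2), this yields

$$W\ge\delta\sum_t\Big(\|\nabla f(z^t)\|_1-2\|e^t\|_1-\frac{\delta\Lambda}2\Big)\ge\frac{4q}\epsilon\Big(\frac1\tau\sum_t\|\nabla f(z^t)\|_1-\frac\epsilon2\Big).$$

The two bounds on $W$ show that the average gradient norm is at most $\epsilon$.

### A.4. Merges preserve progress

Let $\hat H_A^\circ$ and $\lambda_A^\circ$ be the values at the last commit, or the initial values if there has been none. For $x\in X$ with label $\omega$, Step 4 ensures

$$|f(x_A)+\omega_A\lambda_A^\circ\hat H_A^\circ|\le2\eta\quad(A\in\mathcal P^\circ),\qquad \sum_{A\in\mathcal P^\circ}|\square(0;x_A,x_{<A})|\le3K^2\eta.$$

The initial checkpoint satisfies these bounds and richness trivially. For any union $B$ of clusters of $\mathcal P^\circ$, telescoping gives

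$$f(x_B)=\sum_{A\subseteq B}\Big[f(x_A)+\square(0;x_A,x_{<A})-\square\big(x_{(<A)\cap B};x_A,x_{(<A)\setminus B}\big)\Big].$$

The last terms vanish if $B$ is the set of all layers. If $B$ is the result of Merge, their absolute values sum to at most $3K^2\eta$. In both cases,

$$\Big|f(x_B)+\sum_{A\subseteq B}\omega_A\lambda_A^\circ\hat H_A^\circ\Big|\le8K^2\eta. \tag{5}$$

First take $B$ to be the set of all layers. Since $f\ge-\Delta$ and $8K^2\eta<\Delta$, no label makes the sum in (5) reach $2\Delta$. By (G3),

$$\sum_{A\in\mathcal P^\circ}\phi(\hat H_A^\circ)<\phi(2\Delta)\le4\kappa\Delta. \tag{6}$$

Next let $B$ be the result of Merge, and put $H^*=\phi^{-1}\big(\sum_{A\subseteq B}\phi(\hat H_A^\circ)\big)$. By (6), $H^*<2\Delta$. By (G3), some label makes the sum in (5) at least $H^*$, and its negative makes the sum at most $-H^*$. Whatever $\lambda_B$ is, both estimates stored by Merge are therefore at least $H^*-9K^2\eta$. Hence

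$$\phi(\hat H_B)\ge\sum_{A\subseteq B}\phi(\hat H_A^\circ)-18\kappa K^2\eta=\sum_{A\subseteq B}\phi(\hat H_A^\circ)-\frac{\kappa\Delta}K. \tag{7}$$

### A.5. The number of epochs

Consider the potential $P=\sum_{B\in\mathcal P}\phi(\hat H_B)$. It starts at zero, and by (6) it is at most $4\kappa\Delta$ after each commit.

At the start of a committing epoch, every cluster is either unchanged since the previous commit or satisfies (7). Fewer than $K$ clusters are ever created by Merge. Thus the total loss of $P$ between commits is at most $\kappa\Delta$, and its total increase during commits is at most $5\kappa\Delta=5Kq^2$.

Since $\phi'\ge2q$ on $[q,\infty)$, for $H\le H'$ we have

$$H'-H\le\min\{H',q\}-\min\{H,q\}+\frac{\phi(H')-\phi(H)}{2q}.$$

Fewer than $2K$ clusters ever exist. During the life of a cluster, $\hat H_B$ changes only at commits and never decreases. The total increase of all the $\hat H_B$ during commits is therefore at most $2Kq+\frac52Kq=\frac92Kq$.

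Now let $d_B=|\hat H_B^+-\hat H_B^-|$ and $\psi_B=2\hat H_B+\min\{d_B,q\}$. A commit raises the smaller estimate by $\gamma_B$.

- If $\gamma_B\le d_B$, then $\psi_B$ rises by at least $\gamma_B$.
- Otherwise, it rises by at least $d_B+\min\{\gamma_B-d_B,q\}\ge\min\{\gamma_B,q\}$.

Since $\sum_B\gamma_B\ge q$, each commit raises $\sum_B\psi_B$ by at least $q$. The total rise is at most $2\cdot\frac92Kq+2Kq=11Kq$, so there are at most $11K$ commits. At most $K-1$ epochs end in Merge. The algorithm therefore stops within $12K$ epochs. ∎

## B. Proof of Theorem 4.4

We place a hard chain in each layer, multiply it by the unknown polarity, and clip the sum from below. The answers do not depend on the polarities until the clip is reached. To keep the clipped function smooth, we need a chain with small gradients.

### B.1. A zero-chain with small gradients

For $1\le p\le T+1$, let $O_p=\{y\in\mathbb R^T:|y_j|<\frac12\text{ for all }j\ge p\}$.

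**Lemma B.1.** *There is an absolute constant $C\ge1$ such that, for every integer $\mu\ge1$ and $T=\mu^6$, there is a smooth $F:\mathbb R^T\to\mathbb R$ with $F(0)=0$ and the following properties.*

*(a) $|F|\le CT$, $\|\nabla F\|_\infty\le C$ and $\|\nabla F\|_1\le C\mu$. Every row of $\nabla^2F$ has $\ell_1$ norm at most $C$.*

*(b) If $|y_T|<1$, then $\partial_jF(y)\ge1$ for some $j$.*

*(c) For $p\le T$, the restriction of $F$ to $O_p$ depends only on $y_1,\dots,y_p$.*

*Proof.* We use three kinds of smooth functions.

- The function $\alpha:\mathbb R\to[0,1]$ equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$.
- The function $\chi:[0,\infty)\to[0,1]$ is nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$.
- For $U\ge1$, the function $\mathrm{ramp}_U$ is odd, has derivative in $[0,1]$, and has second derivative bounded uniformly in $U$. Its derivative is $1$ for $1\le|z|\le2U$, and is $0$ for $|z|\le\frac12$ and for $|z|\ge2U+1$.

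We build chains of lengths $\mu,\mu^2,\dots,\mu^6$ in turn. Each satisfies (a)–(c) with its own length in place of $T$.

*First chain.* With the convention $\alpha(y_0)=1$, let

$$F(y)=2\sum_{j=1}^\mu\alpha(y_{j-1})\sin y_j+(3+2\|\alpha'\|_\infty)\sum_{j=1}^\mu\mathrm{ramp}_1(y_j).$$

Properties (a) and (c) are immediate. If some $|y_j|\in[1,2]$, the ramp gives $\partial_jF\ge1$. Otherwise, take the first $j$ with $|y_j|<1$. Then $\alpha(y_{j-1})=1$ and $\alpha'(y_j)=0$, so $\partial_jF\ge2\cos1>1$. This proves (b).

*Induction step.* Let $F$ have length $U\ge\mu$ and constant $C$. Write $y=(y^1,\dots,y^\mu)$ with $y^i\in\mathbb R^U$, and let $z_i$ be the last coordinate of $y^i$. Define

$$V_i=\sum_{j\ge i}\alpha(z_j/U),\qquad\Theta_1=\chi(V_1),\qquad\Theta_i=\chi(V_i)-\chi(V_{i-1})\quad(i\ge2),$$

$$F^+(y)=\sum_i\Theta_iF(y^i)+C'\sum_i\mathrm{ramp}_U(z_i),$$

where $C'$ is chosen below. Since $V_i$ is nonincreasing in $i$, we have $\Theta_i\ge0$ and $\sum_i\Theta_i\le1$.

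The derivative $\partial_{z_j}\chi(V_i)$ equals $\chi'(V_i)\alpha'(z_j/U)/U$ for $i\le j$, and is zero for $i>j$. Because $V_i$ is monotone, its total variation in $i$ is $O(1/U)$. The same argument with $\chi'$ and $\chi''$ applies to second derivatives. Thus, for an absolute constant $c_0$,

$$\sum_i|\partial_{z_j}\Theta_i|\le c_0/U,\qquad\sum_i|\partial_{z_j}\partial_{z_l}\Theta_i|\le c_0/U^2.$$

It follows that $\sum_i\Theta_iF(y^i)$ is bounded by $CU$. Its partial derivatives are bounded by $(1+c_0)C$, and its gradient has $\ell_1$ norm at most $(1+c_0)C\mu$. By the product rule, each row of its Hessian has $\ell_1$ norm at most

$$C+\mu\frac{c_0}UC+\frac{c_0}UC\mu+\mu\frac{c_0}{U^2}CU\le(1+3c_0)C.$$

Take $C'=(1+c_0)C+1$. Adding the ramps gives (a) for length $\mu U$, with a larger absolute constant.

For (b), if some $|z_j|\in[1,2U]$, then $\partial_{z_j}F^+\ge1$ by the choice of $C'$. Otherwise, let $i$ be the least index such that $|z_j|<1$ for all $j\ge i$. Then $i=1$ or $|z_{i-1}|>2U$. Near $y$, we have $\Theta_i=1$, and all other $\Theta_j$ vanish. The ramps are nondecreasing, so (b) for $F$ at $y^i$ gives (b) for $F^+$.

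For (c), let position $p$ lie in $y^i$. On $O_p$, we have $V_j=0$ and $\mathrm{ramp}_U(z_j)=0$ for $j\ge i$. Hence $\Theta_j=0$ for $j>i$, and the other $\Theta_j$ depend only on $z_1,\dots,z_{i-1}$. Property (c) for $F$ finishes the step.

Five such steps prove the lemma. ∎

### B.2. The hard instance

Rescaling $f$ and $x$ preserves $T_0$, $\sigma/\epsilon$, $G/\epsilon$ and $R\Lambda/\epsilon$. We may thus assume

$$\epsilon=K/4,\qquad\Lambda=4CK,\qquad\Delta=T_0K/(64C).$$

Let $T=\mu^6$ be the largest sixth power not exceeding $T_0\sqrt{1+K/\ln Q_0}/(300C^2)$. It is at least $1/64$ of that number. Set

$$\frac1\theta=1+\Big(\frac{\sigma}{8C\epsilon}\Big)^2,\qquad Q=\Big\lfloor\frac T{20\theta}\Big\rfloor,\qquad\Gamma=CT\min\big\{K,\sqrt{2K\ln(40Q)}\big\}.$$

For $C_0$ large, we have $Q\ge cQ_0\sqrt{1+K/\ln Q_0}$. Moreover, $K\le T_0$ gives $\mu\le T_0^{1/4}$ and $40Q\le Q_0^2$. Consequently,

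$$4C\mu\le T_0^{1/3},\qquad KC\mu\le CT\sqrt K\le\Gamma,\qquad\tfrac32\Gamma\le\Delta. \tag{8}$$

The last inequality uses $\min\{1,2/\sqrt u\}\sqrt{1+u}\le\sqrt5$ for $u=K/\ln Q_0$.

Give each layer $D$ coordinates, and write $x=(x_1,\dots,x_K)$ with $x_k\in\mathbb R^D$. Let $\Xi$ be a $T\times D$ sign matrix with rows $\Xi_j$. Call it *good* if $|\langle\Xi_i,\Xi_j\rangle|\le D/(2CT)$ for all $i\ne j$. Define

$$y^k=\Xi x_k/D,\qquad\Phi(x)=\sum_ks_kF(y^k),\qquad f=\zeta\circ\Phi,$$

where $\zeta(0)=0$ and $\zeta'(u)=\min\{1,\max\{0,2+u/\Gamma\}\}$. Then $\zeta(u)=u$ for $u\ge-\Gamma$, and $f\ge-\frac32\Gamma\ge-\Delta$.

Suppose that $\Xi$ is good. Then $\|\Xi\|_{\rm op}^2\le2D$, so

$$\|\nabla^2\Phi\|_{\rm op}\le2C/D,\qquad\|\nabla\Phi\|_2^2\le2KC^2\mu/D.$$

By (8), $\nabla f$ is Lipschitz with constant $2C/D+2KC^2\mu/(D\Gamma)\le4C/D$. Assumption 4.2 therefore holds with $L_n=4C/D$, and these constants sum to $\Lambda$.

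Write $c^k=\nabla F(y^k)$. If $|y_T^k|<1$, choose $j$ with $c_j^k\ge1$. Then

$$\|\Xi^\top c^k\|_1/D\ge\langle\Xi_j,\Xi^\top c^k\rangle/D\ge1-\frac{C\mu}{2CT}\ge\frac12.$$

Hence

$$\Phi(x)\ge-\Gamma\ \text{ and }\ \max_k|y_T^k|<1\quad\Longrightarrow\quad\|\nabla f(x)\|_1\ge K/2>\epsilon. \tag{9}$$

*The oracle.* Let $p$ be the least index such that every $y^k$ lies in $O_p$. To obtain $\bar c^k$, set the entries of $y^k$ with index at least $p$ to zero, evaluate $\nabla F$, and set the same entries of the result to zero. Properties (a) and (c) give $\|c^k-\bar c^k\|_1\le2C$.

Draw $Z\sim\mathrm{Bernoulli}(\theta)$, common to all layers. If $\Phi(x)\ge-\Gamma$, the answer on layer $k$ is

$$\frac1D\,\Xi^\top\Big(\bar c^k+\frac Z\theta\,(c^k-\bar c^k)\Big). \tag{10}$$

Otherwise, the answer is exactly $s_k\nabla_{x_k}f(x)$.

In both cases, the mean is $s_k\nabla_{x_k}f(x)$. Each coordinate has standard deviation at most $\sigma_n=(2C/D)\sqrt{1/\theta-1}$, and these bounds sum to $\sigma$. We may take $b_n=\sigma_n+C\mu/D$, with sum $\sigma+4C\mu\epsilon\le G$. Thus (2) holds.

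### B.3. No early query is stationary

Draw $\Xi$ and $s$ uniformly and independently. Let $Z_t$ be the coin of query $t$, and put $\bar Z_t=Z_1+\dots+Z_t$.

Define a *simulated run* in which query $x^t$ is always answered by (10), computed with the rows of $\Xi$ beyond $\bar Z_t$ replaced by zero. This run does not depend on $s$. Given the coins and the randomness of the algorithm, $x^t$ depends only on the first $\bar Z_{t-1}$ rows.

Consider four events for the simulated run.

1. $\bar Z_Q<T$. By Markov's inequality, this fails with probability at most $1/20$.
2. $|\langle\Xi_j,x_k^t\rangle|<D/2$ for all $t\le Q$, all $k$ and all $j>\bar Z_{t-1}$. By Hoeffding's inequality, this fails with probability at most $2QKTe^{-D/(8R^2)}$.
3. $\Xi$ is good. This fails with probability at most $2T^2e^{-D/(8C^2T^2)}$.
4. $\Phi(x^t)\ge-\Gamma$ for all $t\le Q$. This is certain if $\Gamma=CTK$. Otherwise, Hoeffding's inequality over $s$ bounds the failure probability by $Qe^{-\Gamma^2/(2KC^2T^2)}=1/40$.

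Choose $D$, of the claimed polynomial size, so that the second and third failure probabilities are at most $1/20$. All four events then hold with probability at least $4/5$.

On their intersection, the real and simulated runs coincide, by induction on $t$. Indeed, the fourth event makes the real oracle use (10). By the second event, the index $p$ is the same in both runs and is at most $\bar Z_{t-1}+1$. The vector $\Xi^\top\bar c^k$ involves only rows before $p$. By (c), the vector $\Xi^\top c^k$ involves only rows up to $p$. It enters the answer only when $Z_t=1$, in which case $p\le\bar Z_t$.

The first two events give $|y_T^k|<\frac12$ at every query. By (9), none of the first $Q$ queries is $\epsilon$-stationary. Averaging over $(\Xi,s)$ yields a fixed good $\Xi$ and a fixed $s$ for which this holds with probability at least $4/5$. ∎

## C. Proof of Corollary 4.5

As $\epsilon\to0$, we have $T_0=\Theta(\epsilon^{-2})$, $Q_0=\Theta(\epsilon^{-4})$ and $\epsilon T_0^{1/3}\to0$. Theorem 4.4 therefore applies and gives the lower bound.

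For the upper bound, take $\nu=\min\{K,\lceil(\ln Q_0)/112\rceil\}$ in Theorem 4.3. Then $K/\nu\le1+112K/\ln Q_0$ and $e^{28\nu}=O(Q_0^{1/4})$. The additive term is $\tilde O(\epsilon^{-1-11/12-2})=o(Q_0)$. ∎

## D. Proof of Theorem 4.6

The weights of a layer cannot be learned while its gradient is negligible. We therefore keep each layer *frozen* at zero until its weights are needed. Initially, all layers are frozen.

**Inspection.** Put $\beta_0=\epsilon/(12G)$. To *inspect* a point $z$, broadcast it for $O(\beta_0^{-2}\ln(2MN))$ rounds, and let $\bar Y_{m,n}$ be the average received bit. We allow $40(K+1)$ inspections. By Hoeffding's inequality, with probability at least $19/20$, all averages in all inspections are within $\beta_0$ of their means (1).

Put $A_n=\max_m|\bar Y_{m,n}|$. Every layer has a link that is not jammed, so $b_nA_n$ is within $\beta_0b_n$ of $|\partial_nf(z)|$. We act as follows.

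1. If $\sum_nb_nA_n\le11\epsilon/12$, output $z$. It is $\epsilon$-stationary.
2. Otherwise, suppose that a coordinate $n$ of a frozen layer $k$ has $A_n>3\beta_0$. Then $|\partial_nf(z)|/b_n>2\beta_0$, so $|\bar Y_{m,n}|>\beta_0$ holds exactly on the links that are not jammed. Set
$$w_{m,k}=\mathsf{sign}(\bar Y_{m,n})\,\mathbf 1\{|\bar Y_{m,n}|>\beta_0\},$$
and *release* the layer. We have $w_{m,k}=s_k\rho_{m,k}$ with $s_k=\mathsf{sign}(\partial_nf(z))$. The weighted vote on this layer thus satisfies (2) with $\sigma_n=b_n/\sqrt{M_0}$.

If the gradient on the released layers has $\ell_1$ norm at most $\epsilon/2$, one of these actions occurs. Indeed, if no frozen coordinate has $A_n>3\beta_0$, then $\sum_nb_nA_n\le\epsilon/2+3\beta_0G=3\epsilon/4$.

**The procedure.** First inspect the origin. Then run signSGD-PD on the released layers, with the parameters of Theorem 4.3 for $K$ layers, accuracy $\epsilon/4$ and $\sigma=G/\sqrt{M_0}$. Whenever it stops, inspect independent uniform choices among the returned points until an action occurs.

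A released layer joins both $\mathcal P$ and $\mathcal P^\circ$ as a last singleton cluster, with zero candidates and estimates. The algorithm then resumes with a new epoch.

**Analysis.** All points of $X$ vanish on a newly released layer. A release therefore preserves the potential and every checkpoint property used in Appendix A. There are still fewer than $2K$ clusters in total, at most $11K$ commits and at most $K-1$ epochs ending in Merge. There are at most $K+1$ stops, so $13K$ epochs suffice.

At each stop, Appendix A.3 bounds the average gradient norm on the released layers by $\epsilon/4$. By Markov's inequality, each inspection leads to an action with probability at least $1/2$. At most $K+1$ actions are needed, so the inspection budget is exhausted with probability at most $1/20$.

The total failure probability is at most $3/20+1/20+1/20=1/4$. The inspections add $O(K(G/\epsilon)^2\ln(2MN))$ rounds to the bound of Theorem 4.3. ∎
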